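# One Missing Function Suffices: A Polynomial Junta Theorem and a Learning Dichotomy for Projection-Closed Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which projection-closed concept classes satisfy a polynomial version of Friedgut's junta theorem: all of them, except the class of all Boolean functions. Suppose that some function of $r$ variables cannot be obtained from $f$ by substituting literals and constants. We prove that $f$ is then $\varepsilon$-close to a function of $I(f)^2\varepsilon^{-K}$ variables, where $I(f)$ is the total influence and $K=O(r^3 2^r)$. The quadratic dependence on $I(f)$ is optimal, and $K$ is optimal up to a factor polynomial in $r$. The same inequality shows that every monotone or unate function with a missing projection is noise stable under every product distribution. Hence the unate members of a projection-closed class are either agnostically learnable in time $n^{\mathrm{poly}(1/\varepsilon)}$, or require $2^{\Omega(\sqrt n)}$ queries even without noise.

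## 1 Introduction

A classifier may read many features and yet be well approximated by a *junta*, a function of only a few of them. The size of this junta governs how far the input can be pruned and how many examples a learner needs. Friedgut [13] proved that every Boolean function of total influence $I$ is $\varepsilon$-close to a junta on $2^{O(I/\varepsilon)}$ variables. The exponential is necessary in general, so the guarantee is vacuous once $I$ is larger than about $\log n$.

Diakonikolas and Servedio [11] raised the question of whether restricted classes admit stronger bounds. They obtained $I^2\,\mathrm{poly}(1/\varepsilon)$ for halfspaces. Their proof, like the known proofs for narrow DNFs and decision lists [16, 17], works with an explicit representation of the function. This leaves open which property of a class is responsible for the improvement.

We settle the question for classes closed under *projections*, that is, under fixing, negating and identifying variables. The bound $I^2\,\mathrm{poly}(1/\varepsilon)$ holds as soon as the class misses one function. The class need not have a parametrization, and its VC dimension may be exponential in $n$.

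Our contributions are as follows.

1. A junta theorem of size $I^2\varepsilon^{-O(r^32^r)}$ for every function that misses a projection on $r$ variables, with a black-box algorithm that finds the junta.
2. A lower bound of $I^2\varepsilon^{-\Omega(2^r/\log r)}$ for the same functions.
3. A noise stability theorem for unate functions with a missing projection, and a resulting polynomial-versus-exponential dichotomy for learning.

## 2 Related Work

**Junta theorems.** The closest result is the halfspace theorem of [11]. Diakonikolas et al. [10] proved a companion result for noise-stable halfspaces. Lovett and Zhang [17] and Lovett, Wu and Zhang [16] bounded the junta size of DNFs and decision lists in terms of their width. To our knowledge, nothing better than Friedgut's bound was known under the sole hypothesis of a missing projection.

**Noise stability and learning.** Benjamini, Kalai and Schramm [5] related noise sensitivity to the sum of squared influences and showed that halfspaces are uniformly noise stable. Peres [20] found the sharp rate. Noise stability yields agnostic learning by polynomial regression [15, 7]. General monotone functions can be learned in time $n^{O(\sqrt n/\varepsilon)}$ [9], or in time exponential in a power of the influence [19]. They require $2^{\Omega(\sqrt n)}$ queries [8, 6].

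**Excluded patterns.** Projections are a classical notion of reduction [22]. Fourier methods for classes closed under identification of variables are also used in promise constraint satisfaction [2]. Our theorem has an analogue for graphs, where excluding a bipartite pattern makes the regularity lemma polynomial [1].

**Techniques.** We bound the importance of a coordinate on a fresh input through its maximum over a random batch, and then sum these maxima. This is the empirical sensitivity technique of Baykal et al. [3, 4]. They use independent points and a regularity assumption, whereas we use dependent points and hypercontractivity. The batch comes from the random bucketing used in proofs of Peres's theorem [20, 18]. Our second-moment estimate is close in spirit to the bridging lemma of [16]. We also use Erdős's box theorem [12] and a reduction from product distributions to the uniform distribution as in [7].

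## 3 Background

**Notation.** We consider functions $f:\{\pm1\}^n\to\{\pm1\}$. Inputs are uniform unless stated otherwise. Two functions are $\varepsilon$-close if they disagree with probability at most $\varepsilon$. Let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped, and let

$$\mathrm{Inf}_i(f)=\Pr[f(x)\ne f(x^{\oplus i})],\qquad I(f)=\sum_i \mathrm{Inf}_i(f).$$

For $T\subseteq[n]$ and an integer $m\ge1$, define

$$\sigma_T^2=\sum_{i\in T}\mathrm{Inf}_i(f)^2,\qquad \mathrm{Tail}_T(m)=\sum_{S:\,|S\cap T|\ge m}\hat f(S)^2,$$

where $\hat f(S)$ are the Fourier coefficients. A function is *unate* if it becomes monotone after some of its variables are negated.

**Projections.** A *projection map* $\pi:\{\pm1\}^r\to\{\pm1\}^n$ sets each output coordinate to a constant or to a literal $\pm z_j$. We call $f\circ\pi$ a *projection* of $f$. We say that $f$ is **$r$-limited** if some Boolean function of $r$ variables is not a projection of $f$.

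Projections of $r$-limited functions are $r$-limited. An $r$-limited function is also $(r+1)$-limited, so we assume $r\ge2$.

A *class* is a set of Boolean functions of arbitrary arities. It is *projection-closed* if it contains all projections of its members, and *proper* if it is not the class of all Boolean functions. A proper projection-closed class therefore consists of $r$-limited functions, for one fixed $r$.

**Problem definition.** Let $N_{\mathcal C}(I,\varepsilon)$ be the least $N$ such that every $f\in\mathcal C$ with $I(f)\le I$ is $\varepsilon$-close to a junta on at most $N$ variables. We ask for which projection-closed classes $N_{\mathcal C}$ is polynomial in $I$ and $1/\varepsilon$.

## 4 Method

Algorithm 1 finds the junta using only evaluations of $f$. It does not need to know the missing projection.

> **Algorithm 1: Prune$(f,M)$**
>
> 1. Draw independent uniform points $x^1,\dots,x^M$.
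> 2. Let $J$ be the set of all $i$ such that $f(x^t)\neq f((x^t)^{\oplus i})$ for some $t$. Let $T=[n]\setminus J$.
> 3. Draw $w\in\{\pm1\}^T$ uniformly.
> 4. Return the function $x\mapsto f(x_J,w)$.

**Selection.** A coordinate is kept if it is pivotal at one or more sample points. This takes $(n+1)M$ evaluations. In expectation, at most $M\cdot I(f)$ coordinates are kept, and $\sigma_T^2$ is at most $I(f)/M$.

**Restriction.** The other coordinates are set to constants, so the output stays in any projection-closed class that contains $f$. Given $T$, the expected error is $\frac12\mathrm{Tail}_T(1)$.

For general functions, a small $\sigma_T$ does not imply a small error, because many weak coordinates may matter jointly. We show that this cannot happen when $f$ is $r$-limited.

## 5 Analysis

We describe the three ingredients informally and then state the main results. Complete proofs are in the appendix.

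### Counting projections

**Lemma 1 (informal).** *An $r$-limited function has at most $\exp(O(k\,2^{(1-c)k}))$ projections on $k$ variables, where $c=1/(r2^r)$.*

A large shattered set would contain an embedded $r$-dimensional cube, on which every $r$-variable function would appear. The exponent is smaller than the trivial $2^k$ only by a factor of about $2^{ck}$. The next two steps must therefore lose very little.

### Total sensitivity of a batch

Let $s_i(x)$ be the size of a noise-smoothed derivative of $f$ in direction $i$. Split the coordinates into $k$ buckets. Form a batch of $2^k$ points by flipping any subset of the buckets of a base point.

**Lemma 2 (informal).** *For every such batch $B$, the sum $\sum_i\max_{y\in B}s_i(y)^2$ is at most of order the logarithm of the number of $k$-variable projections, divided by the noise rate.*

Applying the same noise to the whole batch selects one projection of $f$. A choice from a short list cannot correlate strongly with many independent noise bits.

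### From a batch to a fresh input

**Lemma 3 (informal).** *A random batch meets any sufficiently rare event almost $2^k$ times as often as a single random point does.*

So the unusually large values of $s_i$ contribute to $\mathbb E s_i^2$ only about $2^{-k}$ times the expected batch maximum. Together with Lemmas 1 and 2, this leaves a quantity that decays exponentially in $k$. The remaining values of $s_i$ are controlled by $\mathrm{Inf}_i(f)$.

### Junta bounds

**Theorem 4 (Spectral tail bound).** *For every $r\ge2$ there is $K=K_r\geq 2$, with $K_r=O(r^32^r)$, such that for every $r$-limited $f$, every $T\subseteq[n]$ and every integer $m\ge1$,*

$$\mathrm{Tail}_T(m)\le 2\left(\sigma_T^2/m\right)^{1/K}.$$

Taking $T=[n]$ and $m=1$ gives $\sum_i\mathrm{Inf}_i(f)^2\ge(\mathrm{Var}(f)/2)^K$. A balanced $r$-limited function thus has a variable of influence $\Omega_r(n^{-1/2})$. For general functions the best guarantee is $\Omega(\log n/n)$ [14].

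**Theorem 5 (Junta theorem).** *Let $f$ be $r$-limited and $\varepsilon\in(0,1)$. Then $f$ is $\varepsilon$-close to one of its restrictions with at most $I(f)^2\varepsilon^{-K}$ free variables. Moreover, Algorithm 1 has $\mathbb E|J|\le M\cdot I(f)$ and expected error at most $(I(f)/M)^{1/K}$.*

**Theorem 6 (Lower bound).** *Let $r\ge5$, $0<\varepsilon\le2^{-16}$ and $\beta=2^{r-3}/\log_2(2r)$. There are $r$-limited functions $f$ of arbitrarily large total influence such that every junta $\varepsilon$-close to $f$ has at least $I(f)^2\varepsilon^{-\beta}$ variables.*

The optimal exponent of $1/\varepsilon$ is therefore $2^{r\pm O(\log r)}$. The problem of Section 3 has the following answer.

**Corollary 7 (Dichotomy).** *Let $\mathcal C$ be projection-closed. If $\mathcal C$ is proper, then $N_{\mathcal C}(I,\varepsilon)\le I^2\varepsilon^{-K}$ for a constant $K$ depending only on $\mathcal C$. Otherwise $N_{\mathcal C}(I,1/4)=2^{\Theta(I)}$.*

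## 6 Applications

### 6.1 Noise stability and learning

Let $\mu$ be a product distribution on $\{\pm1\}^n$. Draw $x\sim\mu$, and obtain $y$ by resampling each coordinate independently with probability $\delta$. Write $\mathrm{NS}^\mu_\delta(f)=\Pr[f(x)\ne f(y)]$.

**Theorem 8 (Noise stability).** *If $f$ is unate and $r$-limited, then $\mathrm{NS}^\mu_\delta(f)\le4\delta^{1/K}$ for every product distribution $\mu$ and every $\delta\in(0,1/2]$.*

Equivalently, a family of monotone functions that is not uniformly noise stable has every Boolean function among its projections.

**Theorem 9 (Learning dichotomy).** *Let $\mathcal C$ be projection-closed, and let $\mathcal U$ be the set of its unate members. If $\mathcal C$ is proper, then there is a constant $K$ such that for all $\varepsilon\le1/2$:*

- *(a) $\mathcal U$ is agnostically learnable to expected excess error $\varepsilon$, under every product distribution, in time $n^{\varepsilon^{-O(K)}}$.*
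- *(b) Given $I\ge1$, the members of $\mathcal U$ with total influence at most $I$ are learnable to expected error $\varepsilon$ from*
$$O\!\left(I^2\varepsilon^{-4K}\log(n/\varepsilon)\right)+(I/\varepsilon)^{\varepsilon^{-O(K)}}$$
*uniform random examples, in time polynomial in $n$ and the number of examples.*

*If $\mathcal C$ is not proper, then for a small constant $\varepsilon$, task (a) requires $2^{\Omega(\sqrt n)}$ queries and task (b) requires $2^{\Omega(I)}$ queries for $I\le\sqrt n$. These lower bounds hold even with noiseless membership queries.*

### 6.2 Examples

The hypothesis is often immediate. Polynomial threshold functions of degree $d$ miss parity on $d+1$ variables. Polynomials of degree $d$ over $\mathbb F_2$ miss conjunction on $d+1$ variables. The theorems also cover nonparametric classes.

**Proposition 10.**

- *(a) Fix $q$. Consider the functions that equal $1$ exactly when $Wx+b\in\Omega$, where $W\in\mathbb R^{q\times n}$, $b\in\mathbb R^q$ and $\Omega\subseteq\mathbb R^q$ is any convex set. They are all $(q+2)$-limited. Already for $q=2$, their VC dimension is at least $2^{\lfloor n/3\rfloor}$.*
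- *(b) For all $r$ and $t$ there is $r'$ such that every Boolean combination of $t$ functions that are $r$-limited is $r'$-limited.*

Part (a) includes intersections of arbitrarily many halfspaces whose normals span a $q$-dimensional space.

## 7 Conclusion

For projection-closed classes, one missing function reduces the junta size from exponential to quadratic in the total influence. It also makes the unate members learnable in polynomial time at every fixed accuracy.

The exponent $K_r$ is nearly optimal over all $r$-limited functions, but it need not be sharp for a particular class. We do not know whether the exponent in Theorem 8 must depend on $r$. Our proof also uses negated variables, so it does not cover classes closed only under fixing and identifying variables.

---

## A Overview of the Appendix

Appendix B lists the published results that we use. Appendix C proves the upper bounds, beginning with the formal versions of Lemmas 1–3. Appendix D proves the lower bounds, and Appendix E proves the applications.

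## B Notation and Standard Facts

Products of sign vectors are taken coordinatewise. Let

$$\partial_if(x)=\tfrac12\big(f(x^{i\to1})-f(x^{i\to-1})\big),$$

so that $\mathbb E|\partial_if|=\mathrm{Inf}_i(f)$. If $f$ is unate, then $\mathrm{Inf}_i(f)=|\hat f(\{i\})|$. Hence $\sum_i\mathrm{Inf}_i(f)^2\le1$ and $I(f)\le\sqrt n$.

**(F1) Sauer–Shelah [21].** A class of VC dimension at most $V$ on a domain of size $L$ has at most $(L+1)^V$ members.

**(F2) Massart's lemma [21].** For a finite set $A\subset\mathbb R^n$ and a uniform sign vector $\omega$,
$$\mathbb E\max_{v\in A}\langle\omega,v\rangle\le\sqrt{2\ln|A|}\;\max_{v\in A}\|v\|_2 .$$

**(F3) Two-function hypercontractivity [18].** Let the pairs $(y_i,y_i')$ be independent, with uniform sign marginals and correlation $t\in[0,1]$. If $A,A'\subseteq\{\pm1\}^n$ both have measure $p$, then $\Pr[y\in A,\ y'\in A']\le p^{2/(1+t)}$. Negating $y'$ and $A'$ gives the bound $p^{2/(1+|t|)}$ for $t<0$.

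**(F4) Polynomial regression [15].** Suppose every $f$ in a class has a polynomial $P$ of degree at most $D$ with $\mathbb E_\mu(f-P)^2\le\varepsilon^2$. Then $L_1$ polynomial regression agnostically learns the class under the marginal $\mu$, with expected excess error $\varepsilon$, in time $\mathrm{poly}(n^D/\varepsilon)$.

**(F5) Monotone lower bound [8, 6].** For a sufficiently small constant $\varepsilon$, learning monotone functions of $n$ variables to error $\varepsilon$ under the uniform distribution requires $2^{\Omega(\sqrt n)}$ membership queries.

## C Analysis

Throughout this appendix, $f$ is $r$-limited, $c=1/(r2^r)$, and $\mathcal F_k$ is the set of $k$-variable projections of $f$.

### C.1 Counting projections

**Lemma C.1.** *If $k$ is a positive multiple of $r$, then $\ln|\mathcal F_k|\le H_k:=3k\,2^{(1-c)k}$.*

*Proof.* Write $k=rb$ and identify $\{\pm1\}^k$ with $(\{\pm1\}^b)^r$. A *box* is a set $\prod_{j=1}^r\{u_j,v_j\}$ with $u_j\ne v_j$ for all $j$.

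Given a box, let $\psi$ send $t\in\{\pm1\}^r$ to the point whose $j$th block is $u_j$ if $t_j=1$ and $v_j$ otherwise. Each coordinate of $\psi(t)$ is a constant or a literal. So $\psi$ is an injective projection map.

Let $Y$ be shattered by $\mathcal F_k$. If $Y$ contained a box, every function of $r$ variables would equal $\varphi\circ\psi$ for some $\varphi\in\mathcal F_k$, and would be a projection of $f$. Thus $Y$ contains no box.

We bound $\alpha=|Y|/2^k$ by the standard argument for the box theorem [12]. Draw all $u_j,v_j$ independently and uniformly, and let

$$P_j=\Pr\Big[\prod_{l\le j}\{u_l,v_l\}\times\prod_{l>j}\{u_l\}\subseteq Y\Big].$$

Then $P_0=\alpha$. Condition on all the variables except $u_j$ and $v_j$. The conditional probability of the event defining $P_j$ is the square of that of the event defining $P_{j-1}$. By Jensen's inequality, $P_j\ge P_{j-1}^2$, so $P_r\ge\alpha^{2^r}$.

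Since $Y$ contains no box, the event defining $P_r$ forces $u_j=v_j$ for some $j$. Hence $P_r\le r2^{-b}$, and

$$\alpha\le r^{2^{-r}}2^{-b/2^r}\le2\cdot2^{-ck}.$$

The VC dimension of $\mathcal F_k$ is therefore at most $2\cdot2^{(1-c)k}$. The lemma follows from (F1) and $\ln(2^k+1)\le 3k/2$. ∎

### C.2 Total sensitivity of a batch

Fix $T\subseteq[n]$ and $\rho\in(0,1)$. Let $\xi$ be a random sign vector with independent coordinates, such that $\mathbb E\xi_i=\rho$ for $i\in T$ and $\xi_i=1$ for $i\notin T$. For $i\in T$, define

$$s_i(x)=\big|\mathbb E_\xi\,\partial_if(x\xi)\big|.$$

The triangle inequality and Parseval's identity give

$$\mathbb E s_i\le\mathrm{Inf}_i(f),\qquad \sum_{i\in T}\mathbb E s_i^2=\sum_S|S\cap T|\,\rho^{2(|S\cap T|-1)}\hat f(S)^2. \tag{1}$$

For $h:[n]\to[k]$ and $z\in\{\pm1\}^k$, write $z_h=(z_{h(1)},\dots,z_{h(n)})$. The *batch* determined by $x$ and $h$ is

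$$B(x,h)=\{x z_h: z\in\{\pm1\}^k\}.$$

**Lemma C.2.** *For all $x$ and $h$,*

$$\sum_{i\in T}\ \max_{y\in B(x,h)}s_i(y)^2\le\frac{4\ln|\mathcal F_k|}{1-\rho^2}.$$

*Proof.* For each $i\in T$, choose $z^i$ so that $y^i=x z^i_h$ maximizes $s_i$ on the batch. Put $\lambda_i=y^i_i\,\mathbb E_\xi\partial_if(y^i\xi)$. The sum to be bounded is $\|\lambda\|_2^2$.

Let $\xi'$ be an independent copy of $\xi$. We can write

$$f(y^i\xi)=R+y^i_i\,\xi_i\,\partial_if(y^i\xi),$$

where neither $R$ nor $\partial_if(y^i\xi)$ depends on $\xi_i$. Since $\mathbb E(\xi_i-\xi_i')=0$ and $\mathbb E[(\xi_i-\xi_i')\xi_i]=1-\rho^2$,

$$\mathbb E\big[(\xi_i-\xi'_i)f(y^i\xi)\big]=(1-\rho^2)\lambda_i .$$

The function $\varphi_\xi(z)=f(x\xi z_h)$ belongs to $\mathcal F_k$, and $f(y^i\xi)=\varphi_\xi(z^i)$ for all $i$ simultaneously. Therefore

$$(1-\rho^2)\|\lambda\|_2^2=\mathbb E\sum_{i\in T}\lambda_i(\xi_i-\xi_i')\varphi_\xi(z^i)\le\mathbb E\max_{\varphi\in\mathcal F_k}\sum_{i\in T}\lambda_i(\xi_i-\xi_i')\varphi(z^i).$$

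The last expression involves $\xi$ and $\xi'$ only through the differences $\xi_i-\xi_i'$. These are independent and symmetric, so we may multiply them by independent uniform signs. Condition on the differences and apply (F2). By Jensen's inequality and $\mathbb E(\xi_i-\xi_i')^2=2(1-\rho^2)$, the expression is at most

$$\sqrt{2\ln|\mathcal F_k|}\;\mathbb E\Big(\sum_{i\in T}\lambda_i^2(\xi_i-\xi_i')^2\Big)^{1/2}\le\sqrt{4(1-\rho^2)\ln|\mathcal F_k|}\;\|\lambda\|_2 .$$

Rearranging proves the lemma. ∎

### C.3 From a batch to a fresh input

**Lemma C.3.** *Let $x$ and $h:[n]\to[k]$ be independent and uniform, and write $B=B(x,h)$. Let $\theta\in(0,1)$ and $\gamma=2\big(\frac{1+\theta}2\big)^k$. Every function $s:\{\pm1\}^n\to[0,\infty)$ satisfies*

$$\mathbb E s^2\le\theta^{-k}(\mathbb E s)^2+\gamma\,\mathbb E\max_{y\in B}s(y)^2 .$$

*Proof.* We first show that every set $A$ of measure $p\le\theta^k$ satisfies

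$$p\le\gamma\Pr[B\cap A\ne\emptyset]. \tag{2}$$

Let $X$ be the fraction of $z\in\{\pm1\}^k$ with $xz_h\in A$. Then $\mathbb EX=p$.

Fix $z,z'$ at Hamming distance $j$. The pairs $(x_iz_{h(i)},\,x_iz'_{h(i)})$ are independent across $i$. They have uniform marginals and correlation $t=1-2j/k$. Also,

$$\frac2{1+|t|}\ge1+\frac{1-|t|}2=1+\frac{\min(j,k-j)}k .$$

By (F3) and $p\le\theta^k$, both $xz_h$ and $xz'_h$ lie in $A$ with probability at most

$$p\,\theta^{\min(j,k-j)}\le p\,(\theta^j+\theta^{k-j}).$$

Averaging over $z$ and $z'$ gives $\mathbb EX^2\le\gamma p$. By Cauchy–Schwarz, $p^2\le\mathbb EX^2\cdot\Pr[X>0]$, and (2) follows.

We may assume $\mathbb Es>0$. Put $v_0=\theta^{-k}\mathbb Es$. For $v\ge v_0$, Markov's inequality shows that $\{s>v\}$ has measure at most $\theta^k$. Applying (2) to these sets,

$$
\begin{aligned}
\mathbb Es^2&=\mathbb E\min(s,v_0)^2+\int_{v_0}^\infty2v\Pr[s>v]\,dv\\
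&\le v_0\,\mathbb Es+\gamma\int_0^\infty2v\Pr\Big[\max_{y\in B}s(y)>v\Big]dv .
\end{aligned}
$$

This is the claimed bound. ∎

### C.4 The spectral tail bound

Set $\theta=c/4$, $a=\ln(1/\theta)$ and $\kappa=6a/c$. Then $\kappa\ge2$ and $\kappa=O(r^22^r)$. We first bound one band of the spectrum,

$$W_T(m)=\sum_{S:\ m\le|S\cap T|<2m}\hat f(S)^2 .$$

**Lemma C.4.** *For every integer $m\ge1$, with $u=\sigma_T^2/m$, we have $W_T(m)\le(600/c)\,u^{1/\kappa}$.*

*Proof.* If $u=0$, then $f$ does not depend on the coordinates in $T$, and $W_T(m)=0$. If $u>1$, the claim follows from $W_T(m)\le1$. So assume $0<u\le1$.

Take $\rho^2=1-1/(2m)$. Since $(1-1/(2m))^{2m-1}\ge1/e$, equation (1) gives

$$\frac me\,W_T(m)\le\sum_{i\in T}\mathbb Es_i^2.$$

Let $k$ be a positive multiple of $r$. Apply Lemma C.3 to each $s_i$ and sum over $i\in T$. Equation (1) and Lemmas C.1 and C.2 then give

$$\frac me\,W_T(m)\le e^{ak}\sigma_T^2+8m\,\gamma H_k .$$

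We have $\ln2-\frac14\ge\frac13+\frac1{10}$ and $ke^{-ck/10}\le10/(ec)$. Therefore

$$\gamma H_k=6k\,(1+c/4)^k\,2^{-ck}\le6k\,e^{-(\ln2-1/4)ck}\le\frac{60}{ec}\,e^{-ck/3}.$$

It follows that

$$W_T(m)\le3e^{ak}u+\frac{480}c\,e^{-ck/3}. \tag{3}$$

Inequality (3) also holds for $k=0$, because $W_T(m)\le1$.

Choose $k$ to be the largest nonnegative multiple of $r$ with $ak\le\frac12\ln(1/u)$. Then $e^{ak}u\le\sqrt u\le u^{1/\kappa}$. Moreover $k\ge\ln(1/u)/(2a)-r$ and $cr\le1/4$, so

$$e^{-ck/3}\le e^{1/12}u^{c/(6a)}\le1.1\,u^{1/\kappa}.$$

Substituting both estimates into (3) proves the lemma. ∎

**Proof of Theorem 4.** Let $u=\sigma_T^2/m$ and $\Lambda=1200\kappa/c$. Sum Lemma C.4 over dyadic bands. Using $1-2^{-1/\kappa}\ge1/(2\kappa)$,

$$\mathrm{Tail}_T(m)=\sum_{j\ge0}W_T(2^jm)\le\frac{600}{c}\cdot\frac{u^{1/\kappa}}{1-2^{-1/\kappa}}\le\Lambda u^{1/\kappa}.$$

Put $K=\kappa\log_2\Lambda$. Since $\log_2\Lambda=O(r)$, we have $K=O(r^32^r)$. Because $\mathrm{Tail}_T(m)\le1$ and $\log_2\Lambda\ge1$,

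$$\mathrm{Tail}_T(m)\le\mathrm{Tail}_T(m)^{1/\log_2\Lambda}\le2u^{1/K}.\qquad∎$$

### C.5 The junta theorem

**Proof of Theorem 5.** Let $J\subseteq[n]$ and $T=[n]\setminus J$, and let $w\in\{\pm1\}^T$ be uniform. Then

$$\mathbb E[f(x)f(x_J,w)]=\sum_{S\subseteq J}\hat f(S)^2=1-\mathrm{Tail}_T(1).$$

By Theorem 4,

$$\Pr_{x,w}[f(x)\ne f(x_J,w)]=\tfrac12\mathrm{Tail}_T(1)\le(\sigma_T^2)^{1/K}. \tag{4}$$

We may assume $I(f)>0$. Take $\tau=\varepsilon^K/I(f)$ and $J=\{i:\mathrm{Inf}_i(f)\ge\tau\}$. Then

$$|J|\le I(f)/\tau=I(f)^2\varepsilon^{-K},\qquad \sigma_T^2\le\tau I(f)=\varepsilon^K.$$

By (4), some choice of $w$ has error at most $\varepsilon$.

For Algorithm 1, write $p_i=\mathrm{Inf}_i(f)$. Coordinate $i$ is kept with probability $1-(1-p_i)^M\le Mp_i$, so $\mathbb E|J|\le M\cdot I(f)$. Since $p(1-p)^M\le1/M$ on $[0,1]$,

$$\mathbb E\sigma_T^2=\sum_ip_i^2(1-p_i)^M\le I(f)/M .$$

The error bound follows from (4) and the concavity of $v\mapsto v^{1/K}$. ∎

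## D Lower Bounds

**Proof of Theorem 6.** The function will use an address to select one of many majorities. Only a sparse random set of addresses is active.

Let $\eta$ be the power of two with $16\varepsilon<\eta\le32\varepsilon$. Let $\ell=\lfloor\beta\log_2(1/\varepsilon)\rfloor-1$. Since $\beta\ge1$ and $\varepsilon\le2^{-16}$,

$$2^\ell\ge\varepsilon^{-\beta}/4,\qquad\eta2^\ell\ge4,\qquad8\eta\le\sqrt\varepsilon,\qquad(2r)^\ell\le\varepsilon^{-2^{r-3}}/(2r).$$

*The active addresses.* Call the image of an injective projection map $\{\pm1\}^{r-1}\to\{\pm1\}^\ell$ a *cube*. There are at most $(2r)^\ell$ cubes, and each has $2^{r-1}$ points.

Put each point of $\{\pm1\}^\ell$ into $Y$ independently with probability $2\eta$. A given cube has at least half of its points in $Y$ with probability at most

$$2^{2^{r-1}}(2\eta)^{2^{r-2}}=(8\eta)^{2^{r-2}}\le\varepsilon^{2^{r-3}}.$$

The probability that this happens for some cube is at most $1/(2r)$. By Chebyshev's inequality, $|Y|<\eta2^\ell$ with probability at most $2/(\eta2^\ell)\le1/2$. After discarding surplus points, we obtain a set $Y$ of size exactly $\eta2^\ell$ that contains fewer than half of the points of every cube.

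*The function.* Let $L\ge\ell^2$ be odd. The variables are an address $y\in\{\pm1\}^\ell$ and a block $x^{(v)}\in\{\pm1\}^L$ for each $v\in Y$. Define

$$f(y,x)=\begin{cases}\mathrm{Maj}(x^{(y)})&\text{if }y\in Y,\\ 1&\text{if }y\notin Y.\end{cases}$$

Each address bit has influence at most $2\eta$. The blocks contribute $\eta\,I(\mathrm{Maj}_L)\le\eta\sqrt L$ in total. Thus $I(f)\le3\eta\sqrt L$, and $I(f)\to\infty$ as $L\to\infty$.

*Parity on $r$ variables is not a projection.* Consider a projection of $f$ on $z_1,\dots,z_r$. Let $t$ be the number of these variables that are substituted into the address.

- If $t\le r-2$, fix those $t$ variables. What remains is a constant or a halfspace, and so is unate. Parity on the remaining two or more variables is not unate.
- If $t=r-1$, the address is uniform on a cube. If $t=r$, it is uniform on a cube after conditioning on $z_r$. In both cases it lies in $Y$ with probability less than $1/2$. The projection then equals $1$ on more than half of its inputs, whereas parity is balanced.

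Hence $f$ is $r$-limited.

*Small juntas fail.* First consider $\mathrm{Maj}_L$ and a set $U$ of at least half of its variables. Majority has mean zero, so $\mathrm{Tail}_U(1)+\mathrm{Tail}_{U^c}(1)\ge1$. By symmetry and monotonicity in the set, $\mathrm{Tail}_U(1)\ge\mathrm{Tail}_{U^c}(1)$. A Boolean function $g$ that ignores $U$ therefore satisfies

$$4\Pr[g\ne\mathrm{Maj}_L]=\|g-\mathrm{Maj}_L\|_2^2\ge\mathrm{Tail}_U(1)\ge\tfrac12 .$$

Now take a junta on fewer than $|Y|L/4$ variables. For at least half of the addresses $v\in Y$, it ignores at least half of the block $x^{(v)}$. Conditioned on such an address and on the other blocks, it errs with probability at least $1/8$. Its total error is thus at least $\eta/16>\varepsilon$.

Every junta that is $\varepsilon$-close to $f$ consequently has at least

$$\frac{\eta2^\ell L}4\ \ge\ \frac{I(f)^2\,2^\ell}{36\eta}\ \ge\ \frac{I(f)^2\varepsilon^{-\beta}}{144\eta}\ \ge\ I(f)^2\varepsilon^{-\beta}$$

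variables. ∎

**Proof of Corollary 7.** The proper case is Theorem 5. For the class of all functions, the upper bound is Friedgut's theorem [13].

For the lower bound, consider the function that uses $\ell$ address bits to select one of $2^\ell$ data bits. Its total influence is $\ell/2+1$. A junta on fewer than $2^{\ell-1}$ variables ignores more than half of the data bits, so its error exceeds $1/4$. ∎

## E Proofs for the Applications

**Proof of Theorem 8.** First let $g$ be any unate $r$-limited function of $n$ variables. Its squared influences sum to at most $1$. Theorem 4 therefore gives $\mathrm{Tail}_{[n]}(m)\le2m^{-1/K}$ for $g$.

Let $z$ be uniform, and obtain $z'$ by flipping each bit independently with probability $\delta$. Put $m_0=\lceil1/(2\delta)\rceil\le1/\delta$. Then

$$
\begin{aligned}
\Pr[g(z)\ne g(z')]&=\sum_S\hat g(S)^2\,\frac{1-(1-2\delta)^{|S|}}2\le\delta\sum_S\hat g(S)^2\min(|S|,m_0)\\
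&=\delta\sum_{m=1}^{m_0}\mathrm{Tail}_{[n]}(m)\le\frac{2\delta\,m_0^{1-1/K}}{1-1/K}\le4\delta^{1/K}.
\end{aligned}\tag{5}
$$

Now draw $v,v'\sim\mu$ independently. Define $\pi(z)_i=v_i$ if $z_i=1$, and $\pi(z)_i=v'_i$ otherwise. Coordinate $i$ of $\pi(z)$ is a constant or $\pm z_i$, so $g=f\circ\pi$ is unate and $r$-limited.

Over the choice of $v,v',z,z'$, the pair $(\pi(z),\pi(z'))$ has the law used to define $\mathrm{NS}^\mu_\delta$. Averaging (5) over $v$ and $v'$ proves the theorem. ∎

**Proof of Theorem 9.** Suppose $\mathcal C$ is proper. Choose $r$ so that all its members are $r$-limited, and let $K=K_r$.

(a) Expand $f\in\mathcal U$ in the orthonormal product basis for $\mu$. Then

$$\mathrm{NS}^\mu_\delta(f)=\tfrac12\sum_S\big(1-(1-\delta)^{|S|}\big)\hat f_\mu(S)^2 .$$

Take $\delta=1/D$ for an integer $D\ge2$. By Theorem 8,

$$\sum_{|S|>D}\hat f_\mu(S)^2\le\frac{8D^{-1/K}}{1-1/e}\le13D^{-1/K}.$$

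This is at most $\varepsilon^2$ for $D=\lceil(13/\varepsilon^2)^K\rceil=\varepsilon^{-O(K)}$. Now apply (F4).

(b) Put $\tau=(\varepsilon/2)^K/I$. By Hoeffding's inequality, $O(\tau^{-2}\log(n/\varepsilon))$ examples estimate every $\hat f(\{i\})$ to within $\tau/4$, with failure probability at most $\varepsilon/4$. Let $J$ consist of the coordinates whose estimate has absolute value at least $3\tau/4$.

Suppose the estimates are accurate. Since $f$ is unate, $J$ contains every coordinate of influence at least $\tau$ and none of influence below $\tau/2$. Hence

$$|J|\le2I/\tau,\qquad \sigma^2_{[n]\setminus J}\le(\varepsilon/2)^K.$$

By (4), some restriction of $f$ to $J$ is $\varepsilon/2$-close to $f$. This restriction belongs to $\mathcal U$.

Run the learner from (a) on the coordinates in $J$, with fresh examples and excess error $\varepsilon/4$. If $|J|>2I/\tau$, output a constant instead. The total expected error is at most $\varepsilon$. The sample and time bounds follow from $\tau\ge\varepsilon^{2K}/I$.

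Finally, if $\mathcal C$ is not proper, then $\mathcal U$ contains all monotone functions. The first lower bound is (F5). The second is (F5) applied to $\lfloor I^2\rfloor$ variables, because every monotone function of that many variables has total influence at most $I$. ∎

**Proof of Proposition 10.** (a) Projections preserve the stated form. It therefore suffices to show that parity on $q+2$ variables does not have this form.

Suppose it does, and let $w_1,\dots,w_{q+2}$ be the columns of $W$. Choose $\lambda\ne0$ with $\sum_{j\le q+1}\lambda_jw_j=0$. Choose $z$ with $|\lambda_j|z_j=\lambda_j$ for $j\le q+1$, and set $z_{q+2}$ so that the parity of $z$ is $-1$. Then

$$\sum_{j\le q+1}|\lambda_j|\,\big(Wz^{\oplus j}-Wz\big)=-2\sum_{j\le q+1}\lambda_jw_j=0 .$$

So $Wz+b$ is a convex combination of the points $Wz^{\oplus j}+b$, all of which lie in $\Omega$. This contradicts $Wz+b\notin\Omega$.

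For the VC dimension, let $t=\lfloor n/3\rfloor$. Using binary expansions, choose $W$ and $b$ so that $Wx+b$ ranges over the grid $\{0,\dots,2^t-1\}\times\{0,\dots,2^{2t}-1\}$. The $2^t$ grid points $(j,j^2)$ are in convex position, so convex sets shatter them.

(b) Let $f=G(f_1,\dots,f_t)$ with each $f_j$ being $r$-limited. A projection $f\circ\pi$ is determined by the tuple $(f_j\circ\pi)_{j\le t}$. By Lemma C.1, $f$ has at most $\exp(3tk\,2^{(1-c)k})$ projections on $k$ variables whenever $r$ divides $k$. For some such $k$ depending only on $r$ and $t$, this is less than $2^{2^k}$. Take $r'=k$. ∎
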